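\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\fin}{$\diamondsuit$}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Nm}{Nm}

\title[A data-rate theorem for left invertibility]{A data-rate theorem for left invertibility of generic and algebraic output-quantized linear systems with integer inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fine a uniform output quantizer must be for the inputs of a linear system to be recoverable without knowledge of the state. The system has $p$ outputs and inputs in $\{-N,\ldots,N\}^m$, with $N$ large. If $m\ge p$ and $C$ has rank $p$, then for every $A$ and almost every $B$ the critical quantization step is $N^{1-m/p}$, up to a power of $\log N$, and an inverse needs only $O(\log^4N)$ samples. For contractive systems this means that the sensors must deliver, to first order, just as many bits as the inputs carry. For systems with no root of unity as an eigenvalue, we express the critical exponent through ranks of the transfer matrix at roots of unity. The formula holds for every such system with algebraic entries, up to a factor $N^{o(1)}$, and for almost every member of a polynomial family of such systems defined over $\Q$. For generic networks it becomes a count of disjoint paths. We also find, for generic systems, the exponent for inverting a block of prescribed length.
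\end{abstract}

\maketitle

\section{Introduction}

A system is left invertible when its outputs determine its inputs. For linear systems with real inputs and exact measurements this is decided by the rank of the transfer matrix \cite{SM,Sil}, and it requires at least as many outputs as inputs.

Here each of the $m$ inputs is an integer between $-N$ and $N$, and each of the $p$ outputs is read through a uniform quantizer of step $\delta$. The state is unknown, and each input has to be recovered from a finite window of outputs. The rank condition is then no longer necessary, and the basic question is quantitative: how small must $\delta$ be?

Left invertibility of output-quantized linear systems was studied by Dubbini, Piccoli and Bicchi \cite{DPB}. They compared it with a stronger property, left D-invertibility, and showed that the two coincide when the entries of $A$ are algebraically independent. They also gave a test based on attractors, under a boundary condition, when no eigenvalue has modulus one. Algebraic gains in dimension one are treated in \cite{DMB,DM}. These papers give the critical step explicitly only for scalar systems. Related problems are observability over finite alphabets \cite{FT} and inversion with sparse inputs \cite{PMV}.

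For a memoryless map, recovering many integers from few real numbers is a problem of Diophantine approximation. Its exponent is known for algebraic matrices, by Schmidt's theory \cite{Sch}, and for almost every matrix of a family defined over $\Q$, by Aka, Breuillard, Rosenzweig and de Saxc\'e \cite{ABRS}, building on Kleinbock and Margulis \cite{KM}. Estimates of this kind underlie real interference alignment \cite{Mot}. In a dynamical system with unknown state, however, a difference between two inputs can stay hidden for arbitrarily long times. One therefore meets infinitely many approximation problems, of unbounded dimension.

Our main results determine the critical step for large $N$. It is $N^{1-\kappa}$ up to factors of lower order, for both notions of invertibility, with $\kappa$ as follows.
\begin{itemize}
\item If $m\ge p$ and $C$ has rank $p$, then $\kappa=m/p$ for every $A$ and almost every $B$, and also for every injective $B$ and almost every $A$ (Theorem \ref{generic}).
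\item If no eigenvalue of $A$ is a root of unity, $\kappa$ is given by a rank formula over the cyclotomic fields. This covers all such systems with algebraic entries, to which the equivalence theorem of \cite{DPB} does not apply, and almost all members of polynomial families over $\Q$ (Theorem \ref{exact}).
\item For a network with generic weights, $\kappa$ is the largest ratio between the size of a set of inputs and the number of disjoint paths from it to the sensors (Corollary \ref{network}).
\item For generic systems of dimension $d\ge p$ with $m\ge p$, recovering $L-1$ consecutive inputs from $L>d/p$ outputs has $\kappa=m(L-1)/(pL-d)$ (Theorem \ref{block}).
\end{itemize}

There are two main tools. The first (Proposition \ref{reduction}) turns any long ambiguity into a single small vector over a cyclotomic field of degree $O(\log N)$. It adapts the pigeonhole and Hankel determinant arguments used for Pisot numbers (see \cite{Sal}), with a linear version of the Morse--Hedlund count of words. The second (Proposition \ref{metric}) is a non-divergence estimate whose constants do not depend on the number field. It combines \cite{KM} with twisted heights as in \cite{RT}; see \cite{KT} for $S$-arithmetic non-divergence.

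Section 2 presents an example and section 3 the definitions. Section 4 states the known results that we use. Section 5 contains the main theorems, and section 6 deals with blocks of fixed length. Examples and conclusions follow in sections 7 and 8. Three technical proofs are postponed to the Appendix, and section 9 lists the notations.

\section{An illustrative example}

Take two integer inputs bounded by $N$ and one output:
\[x(k+1)=\tfrac12x(k)+u_1(k)+\sqrt2\,u_2(k),\qquad y(k)=\lfloor x(k)/\delta\rfloor .\]
If two orbits have the same outputs at times $k$ and $k+1$, the difference $v$ of their inputs at time $k$ satisfies $|v_1+\sqrt2v_2|<3\delta/2$. If $v\neq0$, then $|v_1^2-2v_2^2|\ge1$ gives $|v_1+\sqrt2v_2|\ge1/(5N)$. So $\delta=1/(8N)$ suffices. In steady state the sensor has of the order of $N^2$ levels, as many as there are input symbols.

Counting channels does not always give the right answer. Consider the shift register with one input and one output
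\begin{equation}\label{notch}
y(k+3)=\big\lfloor\big(u(k+2)-\beta u(k+1)+u(k)\big)/\delta\big\rfloor,\qquad\beta=\sqrt2 .
\end{equation}
From a known state the inputs can be decoded one after another with $\delta=1$. But the periodic input
\[\ldots,0,\ b,\ a,\ b,\ 0,-b,-a,-b,\ldots\]
produces, before quantization, outputs of modulus at most $\sqrt2\,|a-\sqrt2b|$. This can be $O(1/N)$ with $0<a,b\le N/2$. The input and its double are then indistinguishable unless $\delta=O(1/N)$. The cause is that the transfer function vanishes at two of the four primitive eighth roots of unity.

We will show that, for the systems in our theorems, periodic obstructions of this kind determine the exponent.

\section{Basic setting}

We use the following conventions:
\begin{itemize}
\item $|\cdot|$ is the maximum norm of a vector, or the Lebesgue measure of a set, and $\|\cdot\|$ is the Euclidean norm;
\item time intervals consist of integers, and $(\sigma v)(k)=v(k+1)$;
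\item an $L$-\emph{word} of a sequence $v$ is a vector $(v(k+1),\ldots,v(k+L))$;
\item $c$ is a positive constant that may change from line to line and may depend on the system, but never on $N$ or $\delta$.
\end{itemize}

Let $A\in\R^{d\times d}$, $B\in\R^{d\times m}$, $C\in\R^{p\times d}$ and $G(\zeta)=C(\zeta I-A)^{-1}B$. The system is
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=\lfloor Cx(k)/\delta\rfloor,\qquad u(k)\in\{-N,\ldots,N\}^m .
\end{equation}
Its \emph{difference system} is $z(k+1)=Az(k)+Bv(k)$, with $v(k)\in\{-2N,\ldots,2N\}^m$. Initial states are always arbitrary.

\begin{Definition}
System \eqref{sys} is uniformly left invertible (ULI) with window $T$ if any two orbits with the same outputs on $[-T,T]$ have the same input at time $0$. It is uniformly left D-invertible (ULDI) with window $T$ if every orbit of the difference system with $|Cz(k)|<\delta$ on $[-T,T]$ has $v(0)=0$. \fin
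\end{Definition}

These are the notions of \cite{DPB} in the form used in the proofs there: outputs are compared during the waiting time as well as after it. ULDI implies ULI with the same window.

\begin{Definition}\label{law}
The triple $(A,B,C)$ obeys the rate law with exponent $\kappa$ if there are $b,c>0$ such that, for all large $N$:
\begin{itemize}
\item[(a)] if $\delta\le N^{1-\kappa}(\log N)^{-b}$, then \eqref{sys} is ULDI with window $c\log^4N$;
\item[(b)] if $\delta\ge cN^{1-\kappa}$, then \eqref{sys} is not ULI with any window. \fin
\end{itemize}
\end{Definition}

For contractive $A$ the steady-state outputs have range $O(N)$. The rate law then says that each sensor needs $\log_2(N/\delta)=\kappa\log_2N+O(\log\log N)$ bits per sample.

To eliminate the state, choose real polynomial matrices $P,D$ with $p$ rows such that
\begin{equation}\label{PD}
P(\zeta)(\zeta I-A)=D(\zeta)C,\qquad\text{and put}\qquad F(\zeta)=P(\zeta)B .
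\end{equation}
Fix an integer $\nu\ge1$ larger than the degree of $P$. The \emph{standard choice} is $P=C\operatorname{adj}(\zeta I-A)$, for which $F=\det(\zeta I-A)\,G$. Every difference orbit satisfies $F(\sigma)v=D(\sigma)Cz$. So, if \eqref{sys} is not ULDI with window $T+\nu$, there is an integer sequence $v$ with
\begin{equation}\label{amb}
v(0)\ne0,\qquad |v(k)|\le2N,\qquad |F(\sigma)v(k)|\le c\delta\qquad(-T\le k\le T).
\end{equation}

\section{Background: heights and Diophantine approximation}

Dirichlet's box principle will be used in this form: if $\Psi$ is a linear map of rank $r\ge1$ on $\R^n$, then for $M\ge1$ there is a nonzero $v\in\Z^n$ with $|v|\le M$ and $|\Psi v|\le cM^{1-n/r}$.

Let $h$ be the absolute logarithmic Weil height. Recall that $h(\alpha^k)=k\,h(\alpha)$ for $k\ge1$, and that $h(\alpha)\le\log\max_{|\zeta|=1}|f(\zeta)|$ if $\alpha$ is a root of a nonzero $f\in\Z[\zeta]$. We need only a weak form of Dobrowolski's bound.

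\begin{Theorem}[\cite{Dob}]\label{dob}
There is an absolute $c_1>0$ such that $h(\alpha)\ge c_1/n^2$ for every nonzero algebraic $\alpha$ of degree at most $n$ that is not a root of unity. \fin
\end{Theorem}

\begin{Theorem}[Brudnyi--Ganzburg \cite{BG}]\label{remez}
Let $f$ be a real polynomial of degree at most $n$, let $\mathcal B\subset\R^s$ be a ball, and let $E\subset\mathcal B$ have positive measure. Then $\sup_{\mathcal B}|f|\le(4s|\mathcal B|/|E|)^n\sup_E|f|$. \fin
\end{Theorem}

\begin{Theorem}[Kleinbock--Margulis {\cite[Theorem 4.1]{KM}}]\label{km}
Let $\psi_W\ge0$ be continuous functions on $\R^s$, indexed by a poset whose chains have at most $m$ elements. Let $\mathcal B$ be a ball and $\gamma,\alpha,\rho>0$. Suppose that:
\begin{itemize}
\item $|\{\theta\in\mathcal B':\psi_W(\theta)<\varepsilon\}|\le\gamma(\varepsilon/\sup_{\mathcal B'}\psi_W)^\alpha|\mathcal B'|$ for all $W$, all balls $\mathcal B'$ and all $\varepsilon>0$;
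\item $\sup_{\mathcal B}\psi_W\ge\rho$ for all $W$;
\item for each $\theta$, only finitely many $W$ have $\psi_W(\theta)<\rho$.
\end{itemize}
Let $\varepsilon>0$. Then, for all $\theta\in\mathcal B$ outside a set of measure at most $c(s,m)\gamma(\varepsilon/\rho)^\alpha|\mathcal B|$, there is a chain, possibly empty, such that $\varepsilon\le\psi_W(\theta)\le\rho$ on the chain, and $\psi_W(\theta)\ge\rho$ for every other $W$ comparable with all its members. \fin
\end{Theorem}

\begin{Theorem}[Subspace Theorem \cite{Sch}]\label{subspace}
Let $\ell_1,\ldots,\ell_n$ be independent linear forms on $\R^n$ with algebraic coefficients, and $c,\varepsilon>0$. With finitely many exceptions, the integer solutions of $\prod_i|\ell_i(v)|\le c|v|^{-\varepsilon}$ lie in finitely many proper rational subspaces. \fin
\end{Theorem}

The next lemma is a standard consequence, proved in the Appendix for completeness.

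\begin{Lemma}\label{roth}
Let $\Psi$ be a real matrix with algebraic entries such that $\dim V\le\kappa\rank(\Psi|_V)$ for every rational subspace $V$. For each $\varepsilon>0$ there is $c>0$ with $|\Psi v|\ge c|v|^{1-\kappa-\varepsilon}$ for all nonzero integer $v$. \fin
\end{Lemma}

\begin{Remark}\label{submod}
We borrow the submodularity argument of \cite{ABRS}. For a linear map $\Psi$ and $\kappa>0$, the function $\Phi(V)=\dim V-\kappa\rank(\Psi|_V)$ satisfies
\[\Phi(V+V')+\Phi(V\cap V')\ge\Phi(V)+\Phi(V').\]
So, among the subspaces defined over a given subfield, a sum of maximizers of $\Phi$ is a maximizer. The largest maximizer is stable under every linear automorphism over that subfield that preserves $\Phi$. \fin
\end{Remark}

\section{The critical quantization step}

\begin{Theorem}\label{generic}
Let $m\ge p\ge1$ and let $C$ have rank $p$. The rate law with exponent $m/p$ holds
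\begin{itemize}
\item[(i)] for every $A$ and almost every $B$;
\item[(ii)] for every $B$ of rank $m$ and almost every $A$. \fin
\end{itemize}
\end{Theorem}

For special systems $m/p$ must be replaced by an arithmetic invariant. Given a root of unity $\omega$, write $K=\Q(\omega)$ and $n=[K:\Q]$, and let $\tau$ range over the $n$ embeddings of $K$ in $\C$. Call $A$ \emph{nonresonant} if none of its eigenvalues is a root of unity.

\begin{Definition}\label{index}
Suppose that no conjugate of $\omega$ is an eigenvalue of $A$. For a nonzero $K$-subspace $W\subset K^m$, with a basis given by the columns of $X$, put
\[r_\omega(W)=\frac1n\sum_\tau\rank\big(G(\omega^\tau)X^\tau\big).\]
The index of a system with nonresonant $A$ is
\[\kappa(A,B,C)=\sup_{\omega,\,W}\ \frac{\dim_KW}{r_\omega(W)}\in[1,\infty].\quad\diamondsuit\]
\end{Definition}

\begin{Theorem}\label{exact}\leavevmode
\begin{itemize}
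\item[(i)] Let the entries of $A,B,C$ be polynomials in $\theta\in\R^s$ with rational coefficients, and let $A(\theta)$ be nonresonant for at least one $\theta$. Then the index is defined and has the same value $\kappa\in\Q\cup\{\infty\}$ for almost every $\theta$. If $\kappa<\infty$, the rate law with exponent $\kappa$ holds for almost every $\theta$.
\item[(ii)] Let $A,B,C$ have algebraic entries, with $A$ nonresonant. Then the index $\kappa$ lies in $\Q\cup\{\infty\}$. If $\kappa<\infty$ and $\varepsilon>0$, then for all large $N$ the system is ULDI with window $c_\varepsilon\log N$ when $\delta\le N^{1-\kappa-\varepsilon}$, and it is not ULI with any window when $\delta\ge cN^{1-\kappa}$.
\end{itemize}
If $\kappa=\infty$, then for large $N$ the system (in (i), almost every member) is not ULI for any step and any window. \fin
\end{Theorem}

A \emph{structured system} is a family in which each entry of $A,B,C$ is either zero or an independent parameter. Its graph has a vertex for each input, state and output coordinate, and a directed edge for each parameter. For a set $\mathcal S$ of inputs, let $\lambda(\mathcal S)$ be the maximal number of vertex-disjoint paths from $\mathcal S$ to the outputs.

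\begin{Corollary}\label{network}
If every input of a structured system has a path to an output, then almost every member obeys the rate law with exponent
\[\kappa=\max_{\mathcal S\ne\emptyset}\frac{\#\mathcal S}{\lambda(\mathcal S)}.\quad\diamondsuit\]
\end{Corollary}

\subsection{Periodic inputs}

\begin{Lemma}\label{double}
If a difference orbit $(z,v)$ satisfies $|v|\le N/2$ and $|Cz|<\delta/2$ on an interval, then $(z,v)$ and $(2z,2v)$ are orbits of \eqref{sys} with the same outputs there.
\end{Lemma}

\emph{Proof:} A number in $(-\frac12,\frac12)$ has the same floor as its double. \fin\medskip

Define a real-linear map on $K^m\otimes_\Q\R$ by $\Psi_\omega\xi=(G(\omega^\tau)\xi^\tau)_\tau$. For a $K$-subspace $W$, the space $W\otimes_\Q\R$ consists of the tuples $(\xi_\tau)$ with $\xi_\tau$ in the complex span of $W^\tau$ and $\xi_{\bar\tau}=\overline{\xi_\tau}$. Hence
\begin{equation}\label{ranks}
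\dim_\Q W=n\dim_KW,\qquad\rank(\Psi_\omega|_W)=n\,r_\omega(W).
\end{equation}

\begin{Proposition}\label{necessity}
Let $A,B,C$ be real, suppose that no conjugate of $\omega$ is an eigenvalue of $A$, and let $\kappa_0=\dim_KW/r_\omega(W)$. For large $N$, system \eqref{sys} is not ULI with any window if $\delta\ge cN^{1-\kappa_0}$. If $\kappa_0=\infty$, this holds for every $\delta>0$.
\end{Proposition}

\emph{Proof:} Apply the box principle to $\Psi_\omega$ and the lattice $W\cap\Z[\omega]^m$. By \eqref{ranks} it gives $\xi\ne0$ with $|\xi^\tau|\le N/(2n)$ for all $\tau$ and $|\Psi_\omega\xi|\le cN^{1-\kappa_0}$. If $\kappa_0=\infty$, any fixed nonzero lattice point has $\Psi_\omega\xi=0$. Put
\[v(k)=\sum_\tau(\omega^k\xi)^\tau,\qquad z(k)=\sum_\tau(\omega^\tau I-A)^{-1}B(\omega^k\xi)^\tau .\]
This is a real periodic difference orbit. The entries of $v$ are traces of algebraic integers, hence integers. The $\omega^\tau$ are distinct, so $v\neq0$, and after a shift $v(0)\ne0$. Apply Lemma \ref{double}. \fin

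\subsection{Reduction to roots of unity}

We now show that every long ambiguity can be seen at a root of unity of small degree.

\begin{Lemma}\label{dichotomy}
There is an absolute constant $c_0$ with the following property. Let $L\ge2$ and $T\ge c_0L^3\log(2LN)$. Let $v:[-T,T]\to\Z^m$ satisfy $|v|\le2N$ and $v(0)\ne0$. Then at least one of the following holds.
\begin{itemize}
\item[(A)] The sequence $v$ has $L$ linearly independent $L$-words.
\item[(B)] There is a product $\mu$ of cyclotomic polynomials, with $1\le\deg\mu<L$, such that $\mu(\sigma)v(k)=0$ for $0\le k\le3L$. For each root $\omega$ of $\mu$, writing $\mu_\omega=\mu/(\zeta-\omega)$, we have
\[\mu_\omega(\sigma)v(k)=\omega^k\xi_\omega\quad(0\le k\le3L),\qquad0\ne\xi_\omega\in\Z[\omega]^m .\]
\end{itemize}
\end{Lemma}

\emph{Proof:} See the Appendix. \fin\medskip

In case (B), if $L\ge\nu$, then
\begin{equation}\label{eig}
\xi_{\omega^\tau}=\xi_\omega^\tau,\qquad F(\omega)\xi_\omega=\mu_\omega(\sigma)F(\sigma)v(0).
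\end{equation}

\begin{Proposition}\label{reduction}
Fix any real system and $F$ as in \eqref{PD}. There is $c$ such that the following holds for large $N$. If \eqref{sys} is not ULDI with window $c\log^4N$, then for each $\Lambda>0$ there are a root of unity $\omega$ of degree $n\le c\log N$ and a nonzero $\xi\in\Z[\omega]^m$ with
\[\Big(\prod_\tau\big\|\big(\xi^\tau,\Lambda F(\omega^\tau)\xi^\tau\big)\big\|\Big)^{1/n}\le c\,(N+\Lambda\delta)\log^2N .\]
\end{Proposition}

\emph{Proof:} Choose $L=O(\log N)$ with $L>2\nu$ and $2^L>(4LN+1)^{2\nu m}$. Apply Lemma \ref{dichotomy} to a sequence satisfying \eqref{amb}.

\emph{Case (A).} Among the $2^L$ subset sums of the independent words, two agree in the first $\nu$ and in the last $\nu$ positions. Their difference $w=(w(1),\ldots,w(L))$ is nonzero, vanishes in those positions, and has $|w|\le2LN$. Extend it by zero. Then $|F(\sigma)w(k)|\le cL\delta$ for $1\le k\le L-\nu$, and $F(\sigma)w(k)=0$ for all other $k$.

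Let $\omega$ have prime order in $(L,2L]$, and put $\xi=\sum_kw(k)\omega^{-k}$. The degree of $\omega$ is at least $L$, so $\xi\ne0$. For every $\tau$ we have $|\xi^\tau|\le2L^2N$ and
\begin{equation}\label{eval}
F(\omega^\tau)\xi^\tau=\sum_k\big(F(\sigma)w\big)(k)\,(\omega^\tau)^{-k},
\end{equation}
which has norm at most $cL^2\delta$. This gives the bound.

\emph{Case (B).} Let $n_0=\deg\mu$. If a scalar sequence $f$ satisfies $\mu(\sigma)f(k)=0$ for $0\le k\le n_0-2$, then
\begin{equation}\label{hankel}
\big|\det\big(f(i+j)\big)_{0\le i,j<n_0}\big|=\prod_{\mu(\omega)=0}|\mu_\omega(\sigma)f(0)|,
\end{equation}
with roots counted with multiplicity. Indeed, for any monic $\mu$ with simple roots, write $f(k)=\sum a_\omega\omega^k$. By the Vandermonde formula both sides equal $\prod|a_\omega\mu'(\omega)|$. The general case follows by continuity in the roots, with $f(0),\ldots,f(n_0-1)$ fixed.

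Put $g=(v,\Lambda F(\sigma)v)$ and $g_\omega=\mu_\omega(\sigma)g(0)$. By \eqref{eig}, $g_\omega=(\xi_\omega,\Lambda F(\omega)\xi_\omega)\ne0$. For a unit vector $a\in\C^{m+p}$, apply \eqref{hankel} and Hadamard's inequality to $f=a^*g$:
\[\prod_{\mu(\omega)=0}|a^*g_\omega|\le\big(c\sqrt L\,(N+\Lambda\delta)\big)^{n_0}.\]
The mean of $\log|a^*g_\omega|$ over the unit sphere is $\log\|g_\omega\|$ minus a constant that depends only on $m+p$. So the same bound holds for $\prod\|g_\omega\|$, with another $c$. The roots of $\mu$ split into full sets of conjugates. On one of these sets the geometric mean of $\|g_\omega\|$ is at most $c\sqrt L(N+\Lambda\delta)$. \fin

\subsection{Generic systems}

\begin{Proposition}\label{metric}
Let $\kappa\ge1$. Let $F(\theta,\zeta)$ be a real polynomial matrix with $m$ columns, of degree at most $e$ in $\theta\in\R^s$, where $e\ge1$. For an $m\times k$ matrix $X$ of rank $k$, consider the inequality
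\begin{equation}\label{nondeg}
\max_\theta\ \rank\big(F(\theta,\zeta)X\big)\ge k/\kappa .
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(G)] \eqref{nondeg} holds for all $|\zeta|=1$ and all complex $X$;
\item[(Q)] $F$ has integer coefficients, and \eqref{nondeg} holds for all roots of unity $\zeta$ and all $X$ with entries in $\Q(\zeta)$.
\end{itemize}
Then for almost every $\theta$ and all large integers $i$, with $R=2^i$,
\[\Big(\prod_\tau\big\|\big(\xi^\tau,R^\kappa F(\theta,\omega^\tau)\xi^\tau\big)\big\|\Big)^{1/n}\ge R\,i^{-8em}\]
for every root of unity $\omega$ of order at most $i^3$ and every nonzero $\xi\in\Z[\omega]^m$.
\end{Proposition}

\emph{Proof:} See the Appendix. \fin

\begin{Lemma}\label{sufficiency}
If the matrices $F$ of a family of systems satisfy the hypotheses of Proposition \ref{metric}, then almost every member satisfies part (a) of the rate law with exponent $\kappa$.
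\end{Lemma}

\emph{Proof:} Let $a=8em+3$, and choose $R=2^i$ with $N\log^aN\le R<2N\log^aN$. If $\delta\le N^{1-\kappa}(\log N)^{-a\kappa-1}$ and $N$ is large, then $R^\kappa\delta\le N$. Therefore
\begin{equation}\label{gap}
(N+R^\kappa\delta)\log^2N\le2R(\log N)^{-8em-1}=o\big(R\,i^{-8em}\big).
\end{equation}
A root of unity of degree $n\le c\log N$ has order at most $2n^2\le i^3$. So Proposition \ref{metric} excludes the conclusion of Proposition \ref{reduction} with $\Lambda=R^\kappa$. \fin\medskip

\emph{Proof of Theorem \ref{generic}:} For part (b) of the rate law, apply Proposition \ref{necessity} with $\omega$ of large prime order and $W=K^m$, so that $r_\omega(W)\le p$. For part (a) we verify (G). Since $\min(k,p)\ge kp/m$, it is enough to reach rank $\min(k,p)$ in \eqref{nondeg}. Complex $\theta$ may be used, because a nonzero polynomial does not vanish at all real points.

(i) Let $\theta=B$, and let the columns of $J$ be a basis of $\ker C$. The matrix $(\zeta I-A)J$ has rank $d-p$ over $\R(\zeta)$. Its left kernel in $\R[\zeta]^d$ has rank $p$ and torsion-free quotient, so it is a direct summand. Let the rows of $P$ be a basis of it. Then $P(\zeta)$ has rank $p$ for every $\zeta\in\C$. Also $P(\zeta)(\zeta I-A)$ vanishes on $\ker C$, so \eqref{PD} holds for some $D$. As $B$ varies, $P(\zeta)BX$ runs through all $p\times k$ matrices.

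(ii) Let $\theta=A$ and make the standard choice of $F$. As $A$ varies, $(\zeta I-A)^{-1}$ runs through all invertible matrices. Since $C$ has rank $p$ and $BX$ has rank $k$, the matrix $C(\zeta I-A)^{-1}BX$ reaches rank $\min(k,p)$. \fin\medskip

\emph{Proof of Theorem \ref{exact}(i):} Take the standard $F$, multiplied by a common denominator of its coefficients. Almost every $\theta$ has coordinates algebraically independent over $\Q$, and hence over every $K$. For such $\theta$ the matrix $A(\theta)$ is nonresonant, because each $\det(\omega I-A(\cdot))$ is a nonzero polynomial over $K$.

Moreover, the rank of $G(\omega^\tau)X^\tau$ equals the rank of $F(\cdot,\omega)X$ over the field of rational functions, whatever $\tau$ is. So $r_\omega(W)$ is an integer in $[0,p]$ that does not depend on $\theta$. The supremum defining $\kappa$ is therefore attained, and Proposition \ref{necessity} gives the negative statements. If $\kappa<\infty$, then (Q) holds by the definition of $\kappa$, and Lemma \ref{sufficiency} applies. \fin\medskip

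\emph{Proof of Corollary \ref{network}:} The family contains $A=0$, so Theorem \ref{exact}(i) applies. Let $\kappa_0=\max\#\mathcal S/\lambda(\mathcal S)$, and let $r_\omega(W)$ denote the generic rank.

Van der Woude \cite{vdW} proved that the generic rank of the transfer matrix from $\mathcal S$ to the outputs is $\lambda(\mathcal S)$. Rescaling $A$ shows that this rank is reached at every fixed $\zeta\ne0$. Hence the coordinate subspace of $\mathcal S$ has $r_\omega=\lambda(\mathcal S)$, and $\kappa\ge\kappa_0$.

Rescaling the columns of $B$ shows that $\dim W-\kappa_0r_\omega(W)$ is invariant under invertible diagonal rational matrices. By Remark \ref{submod} it is maximized at a coordinate subspace, where it is at most $0$. Hence $\kappa\le\kappa_0$. \fin

\subsection{Algebraic systems}\leavevmode

\emph{Proof of Theorem \ref{exact}(ii):} Let the entries lie in a number field $K_0$. The automorphisms of $\overline\Q$ that fix $K_0$ act on $K$ through a subgroup of index at most $[K_0:\Q]$, and they preserve ranks. So $r_\omega(W)$ is an average of at most $[K_0:\Q]$ integers in $[0,p]$. Thus the ratios in Definition \ref{index} take finitely many values, and $\kappa$ is attained. Proposition \ref{necessity} gives the negative statements.

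Suppose now that $\kappa<\infty$, and make the standard choice of $F$. By nonresonance we may replace $G$ by $F$ in $\Psi_\omega$ without changing any rank. Put $\eta=\varepsilon/3$.

\emph{Step 1: periodic inputs.} We claim that
\begin{equation}\label{Qsub}
\dim_\Q V\le\kappa\rank(\Psi_\omega|_V)\quad\text{for every $\Q$-subspace }V\subset K^m .
\end{equation}
The difference of the two sides is invariant under multiplication of $V$ by $\omega$. By Remark \ref{submod} it is maximized at a $K$-subspace, where it is at most $0$ by \eqref{ranks}.

\emph{Step 2: finite words.} For $L>\nu$ and $w\in\R^{mL}$, put $\Theta w=(F(\sigma)w(k))_{1\le k\le L-\nu}$. Let $\omega$ have prime order larger than $L$. The map $w\mapsto\xi=\sum w(k)\omega^{-k}$ is injective on $\Q^{mL}$. By \eqref{eval}, $\Psi_\omega\xi$ is a linear function of $\Theta w$ and of $2\nu p$ further linear forms in $w$, which come from the two ends of the word. So \eqref{Qsub} gives
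\[\dim V\le\kappa\big(\rank(\Theta|_V)+2\nu p\big)\quad\text{for every rational subspace }V\subset\R^{mL}.\]
Let $V_0$ maximize $\dim V-(\kappa+\eta)\rank(\Theta|_V)$ among rational subspaces. The maximum is nonnegative, so $\eta\rank(\Theta|_{V_0})\le2\kappa\nu p$. Therefore
\[\dim V_0\le2\kappa\nu p\,(1+\kappa/\eta).\]
This bound does not depend on $L$. Fix $L$ larger than it.

The map $\Theta$ induces a map $\R^{mL}/V_0\to\R^{p(L-\nu)}/\Theta V_0$. It has an algebraic matrix, if we use a basis of the image of $\Z^{mL}$ in the source and algebraic coordinates in the target. By the maximality of $V_0$ it satisfies the hypothesis of Lemma \ref{roth} with $\kappa+\eta$. Hence
\begin{equation}\label{outside}
|\Theta w|\ge cN^{1-\kappa-2\eta}\qquad\text{for all }w\in\Z^{mL}\setminus V_0\text{ with }|w|\le2N .
\end{equation}

\emph{Step 3: conclusion.} Let $\delta\le N^{1-\kappa-3\eta}$ and $T=c_0L^3\log(2LN)$, and suppose that $v$ satisfies \eqref{amb}. For large $N$, all $L$-words of $v$ in $[-T,T]$ lie in $V_0$, by \eqref{outside}. Since $\dim V_0<L$, case (B) of Lemma \ref{dichotomy} holds.

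Let $\omega$ be a root of $\mu$. As $L$ is fixed, $\mu$ and $\omega$ range over finite sets. By \eqref{eig}, the nonzero vector $\xi_\omega\in\Z[\omega]^m$ has all conjugates bounded by $cN$, and $|\Psi_\omega\xi_\omega|\le c\delta$. But \eqref{Qsub} and Lemma \ref{roth} give $|\Psi_\omega\xi_\omega|\ge cN^{1-\kappa-\eta}$. For large $N$ this is a contradiction, so the system is ULDI with window $T+\nu$. \fin

\begin{Remark}
The logarithmic factor in Theorem \ref{generic} cannot be removed in general. Let $m>p$, and suppose that $1$ is not an eigenvalue of $A$. The map $B\mapsto G(1)$ is onto the $p\times m$ matrices. By the divergence part of the Khintchine--Groshev theorem, for almost every $B$ there are infinitely many integer $v$ with $|G(1)v|\le c|v|^{1-m/p}(\log|v|)^{-1/p}$. Using them as constant inputs in Lemma \ref{double}, we see that ULI fails at $\delta=cN^{1-m/p}(\log N)^{-1/p}$ for infinitely many $N$. \fin
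\end{Remark}

\section{Inversion from a fixed number of samples}

So far the window has grown with $N$. For generic systems we can also find the price of keeping it fixed: of the $pL$ scalar measurements in a block, exactly $d$ are spent on the unknown state.

\begin{Theorem}\label{block}
Let $1\le p\le\min(m,d)$ and $pL>d$, and put
\[\kappa_L=\frac{m(L-1)}{pL-d}.\]
For almost every $(A,B,C)$ there are $b,c>0$ such that, for large $N$, the outputs $y(0),\ldots,y(L-1)$ determine $u(0),\ldots,u(L-2)$ if $\delta\le N^{1-\kappa_L}(\log N)^{-b}$, and do not if $\delta\ge cN^{1-\kappa_L}$.
\end{Theorem}

\emph{Proof:} Let $\theta=(A,B,C)$. Write $(Cz(0),\ldots,Cz(L-1))=\mathcal Oz(0)+\mathcal Tv$, where $v\in\R^{m(L-1)}$. For a complex subspace $W$ of inputs with basis matrix $X$, put $r(W)=\max_\theta\rank[\mathcal O,\mathcal TX]-d$. We first show that
\begin{equation}\label{blockrank}
r(W)\ge\dim W/\kappa_L .
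\end{equation}

Multiply each $v_i(k)$ by $t^{i+mk}$, and replace $(A,B)$ by $(t^mA,\,t^mB\operatorname{diag}(t^{-i}))$. This multiplies $Cz(k)$ by $t^{mk}$, so the scaling preserves $r$. The exponents $i+mk$ are distinct, so as $t\to0$ the scaled subspace tends to a coordinate subspace of the same dimension. Rank can only drop in the limit. It thus suffices to treat a coordinate subspace $W$, in which input $i$ is allowed at a set of times $\mathcal S_i$.

Write $d=d_1+\dots+d_p$ with $1\le d_l\le L$. Take the direct sum of minimal realizations of $f_l(\zeta)/\zeta^{d_l}$, where $f_l$ is monic of degree $d_l-1$ with distinct positive roots. Drive the $l$-th summand by input $\pi(l)$, where $\pi$ is injective. For this system $\rank\mathcal O=d$.

In the $l$-th summand the first $d_l$ outputs can be prescribed through the initial state. The others are $f_l(\sigma)v_{\pi(l)}(k)$, for $0\le k<L-d_l$. A nonzero input annihilating all of these is a combination of $d_l-1$ real exponentials, so by Descartes' rule it has at most $d_l-2$ zeros. It therefore has more than $L-d_l$ nonzero entries. Hence
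\[r(W)\ge\sum_l\min\big(\#\mathcal S_{\pi(l)},\,L-d_l\big)\ge\sum_l\#\mathcal S_{\pi(l)}\,\frac{L-d_l}{L-1}.\]
Averaging over $\pi$ replaces $\#\mathcal S_{\pi(l)}$ by $\dim W/m$, and proves \eqref{blockrank}.

Let $Y(\theta)$ be a polynomial matrix whose rows are a basis of the left kernel of $\mathcal O$ over $\Q(\theta)$, and put $F=Y\mathcal T$. The generic rank of $FX$ is $r(W)$, so $F$ satisfies (G) with $\kappa_L\ge1$. If two blocks have the same outputs, the difference $v$ of their inputs has $|v|\le2N$ and $|Fv|\le c\delta$. Proposition \ref{metric} with $\omega=1$, together with the choice of $R$ leading to \eqref{gap}, forces $v=0$.

Conversely, for almost every $\theta$ the map $\mathcal T$ has rank $pL-d$ modulo the image of $\mathcal O$. The box principle gives a nonzero integer $v$ with $|v|\le N/2$, and a state $z(0)$, such that $|\mathcal Oz(0)+\mathcal Tv|\le cN^{1-\kappa_L}$. Apply Lemma \ref{double}. \fin\medskip

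Since $\kappa_L=m/p+O(1/L)$, generic systems come within $\varepsilon$ of the optimal exponent with $O(1/\varepsilon)$ samples. Given \eqref{blockrank}, the version of Theorem \ref{block} with a loss $N^{-\varepsilon}$ also follows from \cite[Theorem 1.5]{ABRS}.

\section{Examples}

\begin{Example}
Let $m=p=1$, with algebraic entries and nonresonant $A$. If $G$ vanishes at exactly $z_q$ primitive $q$-th roots of unity, then
\[\kappa=\max_q\frac{\varphi(q)}{\varphi(q)-z_q},\]
where $\varphi$ is Euler's function. For the filter \eqref{notch} with $\beta=3/2$, $\sqrt2$, $1$ we get $\kappa=1$, $2$, $\infty$ respectively. All three filters have two simple zeros on the unit circle. \fin
\end{Example}

\begin{Example}
Let $B=I$ and $C=(1,0,\ldots,0)$, so that every coordinate receives an integer input and only one is measured. For almost every $A$, Theorem \ref{generic}(ii) shows that this single sensor recovers all $d$ inputs, with exponent $d$. If instead $A$ is rational and nonresonant and $d\ge2$, then $G(1)$ has a nonzero rational kernel and $\kappa=\infty$. \fin
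\end{Example}

\begin{Example}
Consider a line $x_1\to x_2\to\dots\to x_d$ with generic weights, one input at each node, and sensors at $x_j$ and $x_d$, where $j<d$. A nonempty set of inputs has $\lambda=2$ if it meets both $\{1,\ldots,j\}$ and $\{j+1,\ldots,d\}$, and $\lambda=1$ otherwise. So $\kappa=\max(j,d-j)$, and the best place for the sensor $x_j$ is the middle of the line. \fin
\end{Example}

\section{Conclusions}

For large integer alphabets we have found the exponent of the quantization step needed for left invertibility. For generic systems with $m\ge p$ it is fixed by the balance of input and output bits (Theorem \ref{generic}). For nonresonant algebraic systems, and almost everywhere in nonresonant polynomial families over $\Q$, it is fixed by ranks at roots of unity (Theorem \ref{exact}). In all these cases ULI and ULDI have the same exponent.

The results are asymptotic, and the value of $N$ from which they hold is not explicit. We have not determined the best power of $\log N$, nor the exponent of resonant algebraic systems.

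\section*{Appendix}

\subsection*{Proof of Lemma \ref{roth}}

The hypothesis gives $\Psi v\ne0$ for nonzero integer $v$. So it suffices to show that every rational subspace $V$ contains only finitely many integer solutions of $|\Psi v|\le|v|^{1-\kappa-\varepsilon}$. We use induction on $\dim V$.

For $V\neq0$, let $r=\rank(\Psi|_V)\ge1$. Take $r$ rows of $\Psi$ that are independent on $V$, and complete them by coordinate functions to a basis of the dual of $V$. At a solution, the product of these forms has modulus at most
\[|v|^{\dim V-r\kappa-r\varepsilon}\le|v|^{-\varepsilon}.\]
Theorem \ref{subspace}, applied to the lattice of integer points of $V$, reduces us to finitely many smaller subspaces. \fin

\subsection*{Proof of Lemma \ref{dichotomy}}

Suppose that (A) fails. Let $V(t)$ be the $\Q$-span of the $L$-words contained in $[-t,t]$. For $t=\lfloor T/2\rfloor+iL$, with $0\le i\le L$, these spaces increase and have dimensions in $[1,L-1]$. So there is $t\ge\lfloor T/2\rfloor$ with $V(t)=V(t+L)$.

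For $j\le L$, let $V_j$ be the span of the $j$-words contained in $[-t,t]$. The restriction of $V(t)$ to any $j$ consecutive positions is exactly $V_j$. Indeed, every such $j$-word occurs at those positions in an $L$-word contained in $[-t-L,t+L]$. So deleting the first entry, or the last, maps $V_{j+1}$ onto $V_j$.

Since $1\le\dim V_1\le\dots\le\dim V_L<L$, there is $j<L$ for which both deletions are bijective. Composing one with the inverse of the other gives an automorphism $S$ of $V_j$ with
\[Ss_k=s_{k+1}\quad(0\le k\le t-L),\qquad s_k=(v(k),\ldots,v(k+j-1)).\]
Let $\mu\in\Q[\zeta]$ be the monic polynomial of least degree $n_0$ with $\mu(S)s_0=0$. Then $1\le n_0<L$, $\mu(0)\ne0$, and $s_0,\ldots,s_{n_0-1}$ are independent.

Choose $n_0$ coordinates on which these vectors remain independent. Let $X_k$ be the square integer matrix formed by these coordinates of $s_k,\ldots,s_{k+n_0-1}$. For $k=t-2L$ we have $X_k=X_0\Gamma^k$, where $\Gamma$ is the companion matrix of $\mu$. So, if $\mu(\alpha)=0$, then $\alpha^k$ is a root of the nonzero integer polynomial $\det(\zeta X_0-X_k)$. On the unit circle this polynomial is bounded by $(4LN)^L$. Hence
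\[h(\alpha)\le\frac{L\log(4LN)}{t-2L}<\frac{c_1}{L^2}\]
if $c_0$ is large. By Theorem \ref{dob}, $\alpha$ is a root of unity. Thus $\mu$ is a product of cyclotomic polynomials.

From $\mu(S)s_k=0$ we get $\mu(\sigma)v(k)=0$ for $0\le k\le3L$. So on this range $\mu_\omega(\sigma)v$ is a geometric sequence $\omega^k\xi_\omega$, with $\xi_\omega\in\Z[\omega]^m$. If $\xi_\omega=0$, then $\mu_\omega(S)s_0=0$, contradicting the independence of $s_0,\ldots,s_{n_0-1}$. \fin

\subsection*{Proof of Proposition \ref{metric}}

Fix a ball $\mathcal B\subset\R^s$. No constant in this proof depends on $\omega$ or on $R\ge1$. Put
\[M_\tau(\theta)=R^{-1}\begin{pmatrix}I\\R^\kappa F(\theta,\omega^\tau)\end{pmatrix},\qquad\vol Y=\det(Y^*Y)^{1/2}.\]
Let $W\subset K^m$ be a subspace of dimension $k\ge1$ with basis matrix $X$. Let $\mathfrak a(X)$ be the fractional ideal generated by the $k\times k$ minors of $X$. Define the twisted height
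\[H_W(\theta)=\Big(\frac1{\Nm\mathfrak a(X)}\prod_\tau\vol\big(M_\tau(\theta)X^\tau\big)\Big)^{1/n},\qquad H_{\{0\}}=1 .\]
It does not depend on the basis. Replacing $M_\tau$ by the identity gives the usual height $H^0_W$ of the Pl\"ucker coordinates of $W$. We have $H_W^0\ge1$, and only finitely many $W$ have $H_W^0$ below a given bound (Northcott's theorem). Also $H_W\ge R^{-m}H^0_W$.

If $\xi\notin W$, expansion of minors gives $\mathfrak a([X,\xi])\subset\mathfrak a(X)\mathfrak a(\xi)$. Together with Hadamard's inequality this yields
\begin{equation}\label{submult}
H_{W+K\xi}\le H_W\,H_{K\xi}.
\end{equation}

\begin{Lemma}\label{sup}
There is $\rho\in(0,1]$, independent of $\omega$, $R$ and $W$, with $\sup_{\mathcal B}H_W\ge\rho$.
\end{Lemma}

\emph{Proof:} Let $\mathbb E$ denote the mean over $\mathcal B$. Let $g\ne0$ be a complex polynomial of degree at most $2em$, and let $[g]$ be the largest modulus of its coefficients. Theorem \ref{remez}, applied to $|g|^2$, shows that $\log(\sup_{\mathcal B}|g|/|g|)$ has an exponential tail on $\mathcal B$, uniformly in $g$. Since $\sup_{\mathcal B}|g|$ and $[g]$ are equivalent norms,
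\begin{equation}\label{logmean}
\mathbb E\log|g|\ge\log[g]-c .
\end{equation}
It suffices to prove that $\mathbb E\log H_W\ge-c$.

Assume (G), and let $j=\lceil k/\kappa\rceil$. Let $U$ be an orthonormal basis matrix of the complex span of $X^\tau$. Let $g(\theta)$ be the sum of the squared moduli of the $j\times j$ minors of $F(\theta,\zeta)U$, where $\zeta=\omega^\tau$. Then
\[\frac{\vol(M_\tau X^\tau)^2}{\vol(X^\tau)^2}=R^{-2k}\det\big(I+R^{2\kappa}U^*F^*FU\big)\ge R^{2\kappa j-2k}g\ge g .\]
By (G), $[g]$ is a positive continuous function on the compact set of all pairs $(\zeta,U)$ with $|\zeta|=1$ and $U$ orthonormal. So it is bounded below. Summing \eqref{logmean} over $\tau$ gives $\mathbb E\log H_W\ge\log H^0_W-c\ge-c$.

Assume (Q), and let $j\ge k/\kappa$ be the rank of $F(\theta,\omega)X$ over $K(\theta)$. Take $j$ independent rows of this matrix, and complete them by $k-j$ rows of $X$ to a nonsingular matrix. Let $g\in K[\theta]$ be its determinant. Then $g=\det(ZX)$ for a matrix $Z$ over $\Z[\omega][\theta]$, so by the Cauchy--Binet formula the coefficients of $g$ lie in $\mathfrak a(X)$. Taking the norm of a nonzero coefficient gives $\prod_\tau[g^\tau]\ge\Nm\mathfrak a(X)$. On the other hand,
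\[\vol(M_\tau X^\tau)\ge R^{\kappa j-k}|g^\tau|\ge|g^\tau| .\]
Summing \eqref{logmean} over $\tau$ gives $\mathbb E\log H_W\ge-c$. \fin

\begin{Lemma}\label{lines}
For $0<\varepsilon\le\rho$, the set of $\theta\in\mathcal B$ such that $H_{K\xi}(\theta)<\varepsilon$ for some $\xi\ne0$ has measure at most $c\,\varepsilon^{1/(em)}$.
\end{Lemma}

\emph{Proof:} Apply Theorem \ref{km} to the nonzero $K$-subspaces of $K^m$, with $\psi_W=H_W$. Chains have at most $m$ elements, whatever the degree of $K$. The function $H_W^{2n}$ is a real polynomial of degree at most $2emn$. So Theorem \ref{remez} gives the first hypothesis with $\gamma=4s$ and $\alpha=1/(em)$, again independently of $K$. The second hypothesis is Lemma \ref{sup}, and the third follows from Northcott's theorem.

Let $\theta$ lie outside the exceptional set. Let $W_1\subset\dots\subset W_l$ be its chain, and put $W_0=\{0\}$. Given $\xi\ne0$, let $j$ be the largest index with $\xi\notin W_j$. Then $W'=W_j+K\xi$ is comparable with every member of the chain. So $H_{W'}(\theta)\ge\varepsilon$, whether or not $W'$ belongs to the chain. Since $H_{W_j}(\theta)\le1$, \eqref{submult} gives $H_{K\xi}(\theta)\ge\varepsilon$. \fin\medskip

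Now take $R=2^i$ and $\varepsilon=i^{-8em}$. There are at most $i^6$ roots of unity of order at most $i^3$, so for large $i$ their exceptional sets have total measure at most $c\,i^{-2}$. By the Borel--Cantelli lemma, almost every $\theta\in\mathcal B$ avoids them for all large $i$. For nonzero $\xi\in\Z[\omega]^m$ we have $\Nm\mathfrak a(\xi)\ge1$, and therefore
\[\Big(\prod_\tau\|M_\tau(\theta)\xi^\tau\|\Big)^{1/n}\ge H_{K\xi}(\theta)\ge i^{-8em}.\]
Multiplying by $R$, and covering $\R^s$ by countably many balls, proves the Proposition. \fin

\section{Notations}

\begin{itemize}
\item $d,m,p$: the numbers of states, inputs and outputs;
\item $N,\delta,T$: the input bound, the quantization step and the window (section 3);
\item $G$: the transfer matrix; $F,\nu$: the polynomial matrix in \eqref{PD} and a bound for its degree;
\item $\omega,K,n,\tau$: a root of unity, its field, its degree and an embedding (section 5);
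\item $r_\omega(W)$, $\kappa(A,B,C)$: the average rank and the index (Definition \ref{index});
\item $\lambda(\mathcal S)$: the number of disjoint paths from $\mathcal S$ to the outputs (Corollary \ref{network});
\item $\Psi_\omega$: the response to periodic inputs (section 5.1);
\item $H_W$: the twisted height (Appendix).
\end{itemize}

\end{document}
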